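# The Sparsest Solution by Reweighted $\ell_1$ Minimization: Exponential Running Time and a Barrier for All Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reweighted $\ell_1$ algorithm used to approximate $\ell_q$ minimization. If $\delta_{2k}<1/\sqrt2$, its first linear program already finds every $k$-sparse vector. We show that, arbitrarily close above this threshold, it can need $2^{\Omega(n)}$ iterations to find the sparsest solution, and that deciding whether it ever finds it is PSPACE-hard. This happens on matrices for which $\ell_q$ minimization itself succeeds. One system works for all choices of $q$ and of the smoothing parameter in an exponentially wide range, including adaptive choices. We also show that, on every matrix, reweighting needs $\Omega(k\log(n/k)/\log k)$ rows to recover all $k$-sparse vectors, whereas $2k+2$ rows suffice for $\ell_q$ minimization.

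## 1 Introduction

Let $A$ be an $m\times n$ matrix of rank $m<n$, and let $y=Ax$, where $x$ is $k$-sparse, i.e., has at most $k$ nonzero entries. A standard way to look for $x$ is to solve, for some $0<q\le1$,

$$\min\{\|z\|_q^q:\ z\in\mathbb R^n,\ Az=y\}.\tag{1}$$

Recall that the restricted isometry constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $k$-sparse $z$. For $q=1$ the sharp condition is known.

**Theorem 1.1 ([Cai and Zhang'14])** *Let $s\ge2$ be an integer. If $\delta_{sk}<\sqrt{1-1/s}$, then every $k$-sparse $x$ is the unique solution of Eq. (1) with $q=1$.*

For small $q$ much less is required.

**Theorem 1.2 ([Foucart and Lai'09])** *If $\delta_{2k+2}<1$, then for all sufficiently small $q>0$ every $k$-sparse $x$ is the unique solution of Eq. (1).*

Thus $2k+2$ rows suffice however large $n$ is, while $q=1$ requires the order of $k\log(n/k)$ rows (cf. [Linial and Novik'06] and [Foucart, Pajor, Rauhut, and Ullrich'10]).

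For $q<1$, Eq. (1) is NP-hard in general (cf. [Ge, Jiang, and Ye'11]). In practice one starts from the $\ell_1$ solution $x^0$ and solves the linear programs

$$x^{j+1}\in\operatorname{argmin}\Big\{\sum_{i=1}^nW_j(|x_i^j|)\,|z_i|:\ Az=y\Big\},\qquad j\ge0.\tag{2}$$

Here $W_j:[0,\infty)\to(0,1]$ and $W_j(0)=1$. Up to normalization, Foucart and Lai take

$$W_j(t)=(1+t/\epsilon)^{q-1},\tag{3}$$

and $q=0$ gives the method of [Candès, Wakin, and Boyd'08]. The latter authors observed that very few steps usually suffice and asked for an explanation. Foucart and Lai cautioned that the iteration might not converge. Two questions arise. How many steps can Eq. (2) take? Does it inherit the advantage expressed by Theorem 1.2?

Convergence of such schemes to stationary points is studied in [Mangasarian'97] and [Chen and Zhou'14]. Error bounds in the range where $\ell_1$ minimization already succeeds are in [Needell'09]. Gains for typical signals and random matrices are proved in [Khajehnejad, Xu, Avestimehr, and Hassibi'15] and [Xu and Cho'13].

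The closest earlier work is [Davies and Gribonval'09]. It gives matrices with a one-dimensional kernel and $\delta_{2k}$ close to $1/\sqrt2$ on which reweighting stays at a wrong solution. We know of no earlier superpolynomial lower bound on the number of steps, and of no lower bound on the number of rows, growing with $n$, that covers all matrices and all weights.

To state our results we need two notions. Call a weight function $W$ *$B$-regular* if it is $C^2$ on $[0,2]$ and satisfies there

$$W\ge2^{-B},\qquad 2^{-B}\le -W'\le2^B,\qquad |W''|\le2^B.$$

The weights in Eq. (3) are $(2B+4)$-regular whenever $2^{-B}\le\epsilon\le2^B$ and $0\le q\le1-2^{-B}$.

A *computation* consists of a Boolean circuit $\Phi:\{\pm1\}^p\to\{\pm1\}^p$, a vector $b\in\{\pm1\}^p$, and an integer $r\ge2$ written in unary. Put $N=2^r$. The computation *accepts* if $N/4$ applications of $\Phi$ to $b$ give a vector with first entry $1$. Deciding acceptance is PSPACE-complete, since $\Phi$ can be the transition map of a Turing machine with polynomial space.

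We prove the following.

**Theorem 1.3** *Fix $0<\eta<1$ and an integer $s\ge2$. There are an integer $k$ and a polynomial-time algorithm which, given a computation and a positive integer $B$ in unary, produces a rational matrix $A$ and a rational $k$-sparse vector $x$ with the following properties.*

*(a) $\delta_{sk}<\sqrt{1-1/s}+\eta$. For every $0<q\le1-\eta$, Eq. (1) recovers all $k$-sparse vectors.*

*(b) For $y=Ax$, the iterates $x^0,\dots,x^N$ are uniquely determined and are the same for all choices of $B$-regular weights $W_j$. They are distinct, and $\|x^j-x\|_2\ge\|x\|_2/2$ for $j\le N$.*

*(c) For all such weights, $x^{N+1}=x$ if the computation accepts. Otherwise $x^j=x^N$ for all $j\ge N$.*

*The number of columns is $O(r+|\Phi|)$, where $|\Phi|$ is the size of the circuit, including inputs and outputs.*

Take first $p=1$, $b=1$, and $\Phi$ the identity. Together with Theorem 1.1, this gives a sharp threshold for the running time.

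**Corollary 1.1** *If $\delta_{2k}<1/\sqrt2$, then $x^0=x$. For each $\eta>0$ there is $c>0$ such that, for every $B$, there are arbitrarily large systems with $\delta_{2k}<1/\sqrt2+\eta$ on which every $B$-regular reweighting finds the sparsest solution, but only after more than $2^{cn}$ steps.*

By taking $B$ proportional to $n$, this covers schedules such as $\epsilon_j=1/(j+2)$. For fixed weights the exponent has the right order, by Theorem 4.1.

**Corollary 1.2** *Fix $0\le q<1$, $\epsilon>0$, and $\eta>0$. Deciding whether Eqs. (2) and (3) ever reach the sparsest solution is PSPACE-hard, even if that solution is given, is $k$-sparse, and $\delta_{2k}<1/\sqrt2+\eta$.*

For the second question, call a solution of $Az=y$ *basic* if the columns on its support are linearly independent. Each program in Eq. (2) has a basic minimizer, so a unique minimizer is always basic.

**Theorem 1.4** *Let $2\le k\le n$, and let $A$ be any matrix with*

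$$m<\frac{\log\binom n{\lfloor k/2\rfloor}}{\log(k+1)}.\tag{4}$$

*Then there is a $k$-sparse $x\in\{0,\pm1\}^n$ such that, for all weight functions $W_j$ and all choices of basic minimizers, $\|x^j-x\|_\infty\ge1$ for every $j\ge0$.*

No regularity is assumed here, and the weights may depend on $x$ itself. Hence no design of the matrix and no tuning of $q$ and $\epsilon$ lets Eq. (2) attain Theorem 1.2.

Both results concern the worst case. The systems in Theorem 1.3 involve exponentially small scales, and we make no claim about random systems. The bound in Eq. (4) falls short of the $\ell_1$ bound by a factor $\log k$, and we do not know whether this factor can be removed.

Theorem 1.3 parallels results for the Lasso path ([Mairal and Yu'12]), the simplex method ([Fearnley and Savani'15]), and $k$-means ([Vattani'11], [Roughgarden and Wang'16]). Its proof borrows four ideas:

- the two-level kernel vector of [Davies and Gribonval'09] and [Cai and Zhang'14];
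- the folding formula for $t^2$ of [Yarotsky'17], used in optimization by [Beach, Hildebrand, and Huchette'22];
- evaluation of circuits by linear programs ([Dobkin, Lipton, and Reiss'79]);
- a clock that drives an energy-decreasing computation ([Orponen'96]).

The volume argument for Theorem 1.4 follows [Foucart, Pajor, Rauhut, and Ullrich'10].

Section 2 proves the two theorems. Section 3 extends Theorem 1.3 to noisy data. Section 4 gives the upper bound on the number of steps and discusses stopping rules.

## 2 Proof of Main Results

We write $\|z\|_w=\sum_iw_i|z_i|$, $a_+=\max(a,0)$, and $a_-=\max(-a,0)$. We start with the shorter proof.

**Proof of Theorem 1.4.** Give $\mathbb R^m$ the norm $\|y\|_A=\min\{\|z\|_1:Az=y\}$, and let $\ell=\lfloor k/2\rfloor$. The points $A\mathbf 1_U$ with $\#U=\ell$ lie in the ball of radius $\ell$. If their mutual distances were all at least $1$, the open balls of radius $1/2$ around them would be disjoint. Comparing volumes would give $\binom n\ell\le(2\ell+1)^m$, contrary to Eq. (4).

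Hence there are a nonzero vector $x=\mathbf 1_U-\mathbf 1_{U'}$ and a vector $z$ such that

$$Az=Ax,\qquad \|z\|_1<1.$$

In particular $x^0\ne x$.

Suppose that $x^j\ne x$. Since $x^j$ is basic, its support cannot contain that of $x$. So there is an index $i$ with $x_i^j=0$ and $|x_i|=1$. The next weights satisfy $w_i=1$, and therefore

$$\|x\|_w\ge1>\|z\|_1\ge\|z\|_w.$$

Thus $x^{j+1}\ne x$, and the theorem follows by induction. ■

For Theorem 1.3 we first carry out the computation on a polytope. Below, "poly" means a polynomial in the size of the input.

**Lemma 2.1** *From a computation one can construct, in polynomial time, a polytope*

$$Q=\{v\in\mathbb R^D:\ f_i(v)\ge0,\ 1\le i\le I\},$$

*a point $v^0\in Q$, and rational linear forms $c,\psi_1,\dots,\psi_P,\Lambda_{-1}$. The $f_i$ are rational affine functions with $f_i\le1$ on $Q$, and $D,I,P=O(r+|\Phi|)$. There are distinct integer points $v^0,\dots,v^N$ of $Q$ such that, with $v^j=v^N$ for $j>N$ and*

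$$\Lambda_j=c-2\sum_{l=1}^P\psi_l(v^j)\,\psi_l\qquad(j\ge0),\tag{5}$$

*the following hold.*

*(i) For every $j\ge-1$, the point $v^{j+1}$ is the unique minimizer of $\Lambda_j$ on $Q$.*

*(ii) $f_1(v^j)=0$ for $j<N$. Moreover $f_1(v^N)$ is $1$ if the computation accepts and $0$ otherwise.*

**Proof. Step 1: The clock.** Introduce variables $t=d_0,d_1,\dots,d_r$ subject to

$$0\le d_0\le N,\qquad |d_{i-1}-2^{r-i}|\le d_i\le2^{r-i}\quad(1\le i\le r).$$

These imply $d_{i-1}^2\le d_i^2+2^{r-i+1}d_{i-1}-4^{r-i}$ and $d_r^2\le d_r$. Summing, we obtain

$$G:=d_r+\sum_{i=1}^r\big(2^{r-i+1}d_{i-1}-4^{r-i}\big)\ \ge\ t^2.$$

For an integer $t\in[0,N]$, equality holds for exactly one feasible choice, namely $d_i=|d_{i-1}-2^{r-i}|$ for all $i$. Consequently, for an integer $t'\in[-1,N]$, minimizing the affine function

$$G-2(t'+1)t\tag{6}$$

forces $t=\min(t'+1,N)$ and determines all the $d_i$.

**Step 2: Gates and registers.** Introduce two registers $u,\bar u\in\mathbb R^p$. A *gate* is a variable $g$ subject to $0\le g\le N+1$ and $g\ge\lambda_g$, where $\lambda_g$ is an affine function of $t$, $u$, and earlier gates. Its *correct value* is $(\lambda_g)_+$.

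The first group of gates depends only on $t$. For integers $a,a'$, the indicator of $a\ge a'$ equals $(a-a'+1)_+-(a-a')_+$. We can therefore remove the binary digits of $t$ one at a time. With $O(r)$ gates we obtain affine functions $\chi_0,\dots,\chi_3$ such that, for integer $t$ and correct gates, $\chi_i$ is the indicator of $t\equiv i\pmod4$.

The second group evaluates $\Phi$. It reads the bits $(u_i)_+$, and uses $1-a$ for NOT and $(a+a'-1)_+$ for AND. Let $\widehat\Phi_i$ be twice the $i$th output bit minus one. For correct gates, $\widehat\Phi\in\{\pm1\}^p$ when $u\in\{0,\pm1\}^p$, and $\widehat\Phi=\Phi(u)$ when $u\in\{\pm1\}^p$. We add a last gate, called $f_1$, with correct value $(u_1+t-N)_+$, and we require $f_1\le1$.

Finally impose, for $1\le i\le p$,

$$|u_i|\le1-\chi_2,\qquad |\bar u_i|\le1-\chi_0,\qquad |u_i-b_i|\le2t,$$

$$|\bar u_i-\widehat\Phi_i|\le2(1-\chi_1),\qquad |u_i-\bar u_i|\le2(1-\chi_3).\tag{7}$$

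All these constraints define a bounded polyhedron $Q$. We write them as $f_i\ge0$, scaling those with $i\ge2$ so that $f_i\le1$ on $Q$.

Let $b^0=b$ and $b^{i+1}=\Phi(b^i)$. For $j\le N$ define $v^j$ by $t=j$, the values $d_i$ from Step 1, correct gates, and the following registers.

| $j$ | $4i$ | $4i+1$ | $4i+2$ | $4i+3$ |
|---|---|---|---|---|
| $u^j$ | $b^i$ | $b^i$ | $0$ | $b^{i+1}$ |
| $\bar u^j$ | $0$ | $b^{i+1}$ | $b^{i+1}$ | $b^{i+1}$ |

These points lie in $Q$ and satisfy (ii).

**Step 3: The objective.** Let $t^j,u^j,\bar u^j$ denote the components of $v^j$, and put $t^{-1}=-1$ and $u^{-1}=\bar u^{-1}=0$. Minimize the following objectives lexicographically on $Q$:

1. the function in Eq. (6) with $t'=t^j$;
2. the gates of the first group, in order;
3. the function $-\langle u^j,u\rangle-\langle\bar u^j,\bar u\rangle$;
4. the gates of the second group, in order.

We claim that the only minimizer is $v^{j+1}$. At each stage the feasible point $v^{j+1}$ attains the lower bound that we use.

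Stage 1 fixes the clock. Stage 2 makes the first gates correct, so the $\chi_i$ are the true indicators and $u,\bar u\in[-1,1]^p$. By Stage 3, a register that was nonzero in $v^j$ keeps its value unless Eq. (7) forces it to vanish.

This determines $u$ in every case. It equals $b$ if $t=0$. It is kept if $t>0$ and $t\equiv0,1$. It vanishes if $t\equiv2$. It equals the kept value of $\bar u$ if $t\equiv3$.

Stage 4 now makes the remaining gates correct. The register $\bar u$ is already determined unless $t\equiv1$, and in that case Eq. (7) gives $\bar u=\Phi(u)$. This proves the claim.

The vertices of $Q$ and the objectives have polynomial bit length, uniformly in $j$. So the values of one objective at two vertices either agree or differ by an amount between $2^{-\rm poly}$ and $2^{\rm poly}$. Hence $v^{j+1}$ is also the unique minimizer of a weighted sum of the objectives, provided that successive coefficients decrease by a sufficiently large factor $2^{\rm poly}$. These coefficients do not depend on $j$.

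Give Stage 1 the coefficient $1$, and Stage 3 a coefficient $2\gamma^2$ with $\gamma$ rational. After dropping constants, call the sum $\Lambda_j$. For $j\ge0$ it has the form of Eq. (5), where the $\psi_l$ are $t$, $\gamma u_i$, and $\gamma\bar u_i$. ■

Extend each $f_i$ to the linear form $f_i(\tau,v)=f_i(v)+(\tau-1)f_i(0)$ on $\mathbb R\times\mathbb R^D$. We need a quantitative version of (i).

**Lemma 2.2** *There is $K=2^{\rm poly}$ such that, for all $j\ge-1$ and all $(\tau,v)$, the vector $\xi=v-\tau v^{j+1}$ satisfies*

$$\Lambda_j(\xi)+K\sum_if_i(\tau,v)_-\ \ge\ K^{-1}\|\xi\|_1.\tag{8}$$

**Proof.** Let $J=\{i:f_i(v^{j+1})=0\}$. For $i\in J$ we have $f_i(\tau,v)=f_i(0,\xi)$. By (i), $\Lambda_j$ is positive at every nonzero point of the tangent cone

$$\mathcal C=\{\xi':f_i(0,\xi')\ge0,\ i\in J\}.$$

Its extreme rays have generators of polynomial bit length. Hence $\Lambda_j(\xi')\ge2^{-\rm poly}\|\xi'\|_1$ on $\mathcal C$.

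By the error bound of [Hoffman'52], the $\ell_1$ distance from $\xi$ to $\mathcal C$ is at most a constant times $\sum_{i\in J}f_i(0,\xi)_-$. By Cramer's rule this constant is at most $2^{\rm poly}$. Applying the previous inequality to a nearest point of $\mathcal C$ gives Eq. (8). ■

**Proof of Theorem 1.3.** We place a very small copy of $Q$ at a point where the derivative of every penalty in the direction of $x$ nearly vanishes. The output $f_1$ then decides the sign of that derivative.

**Step 1: The linear system.** Let $\delta=\sqrt{1-1/s}$. For a large integer $k$ put

$$L=\Big\lceil\frac{(k-1)\delta}{1-\delta}\Big\rceil,\qquad \beta=\frac L{k-1}>2.$$

Let $R$ be another large integer. Both $k$ and $R$ are fixed in Step 2 and depend only on $s$ and $\eta$.

Let $\rho>0$ be rational. The constants implied by $O(\cdot)$ in the rest of this proof are at most $2^{\rm poly}$ and do not depend on $\rho$, $j$, or $W_j$. All requirements that $\rho$ be small can therefore be met by one choice $\rho=2^{-\rm poly}$.

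Let $\zeta(\tau,v)$ be the vector containing $R$ copies of each of the following linear forms:

$$\begin{aligned}
&2\rho^3\tau-\rho^5c(v),&&\rho^3\tau+\rho^5c(v);\\
&\rho^3\tau-\rho^4\psi_l(v),&&\rho^3\tau+\rho^4\psi_l(v)&&(1\le l\le P);\\
&\rho^5f_i(\tau,v),&&\rho^5\big(\tau-f_i(\tau,v)\big)&&(1\le i\le I);\\
&\rho^3\tau+\rho^9\Lambda_{-1}(v-\tau v^0).
\end{aligned}\tag{9}$$

Put

$$\mu=R\big((2P+4)\rho^3+I\rho^5\big)+\rho^9,\qquad \sigma(\tau,v)=\rho^5\big(f_1(\tau,v)-\tau/2\big).$$

Define $x\in\mathbb R^n$ and $h\in\mathbb R^{k+L}$ by

$$x=(\mu,\underbrace{1+\beta,\dots,1+\beta}_{k-1},0,\dots,0),\qquad h=(-\mu,\underbrace{-\beta,\dots,-\beta}_{k-1},\underbrace{1,\dots,1}_{L}),$$

where $n$ is $k+L$ plus the length of $\zeta$. With $\mathbf e_i$ the coordinate vectors of $\mathbb R^{k+L}$, set

$$z(\tau,v)=x+\big(\tau h+\sigma(\tau,v)(\mathbf e_2-\mathbf e_{k+1}),\ \zeta(\tau,v)\big).\tag{10}$$

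The map $(\tau,v)\mapsto z(\tau,v)-x$ is linear. It is injective: entry $k+2$ equals $\tau$, and the forms $f_i(0,v)$ vanish together only at $v=0$, because $Q$ is bounded. Let $\mathcal K$ be its range.

As the rows of $A$ we take a rational orthogonal basis of $\mathcal K^\perp$, scaled to have squared lengths in $[1+\delta,1+\delta+\eta/2]$. This takes polynomial time. The solutions of $Az=Ax$ are exactly the vectors in Eq. (10).

For $v\in Q$ the vector $z(1,v)$ is nonnegative. Its first entry is $0$, its next $k-1+L$ entries are $1+O(\rho^5)$, and the others are $O(\rho^3)$. Since $(k-1)\beta=L$, we also have, for all $(\tau,v)$,

$$\sum_i\big(z_i(\tau,v)-x_i\big)=-\rho^9\tau+R\rho^9\Lambda_{-1}(v-\tau v^0).\tag{11}$$

**Step 2: Restricted isometry and the null space property.** Write a vector of $\mathcal K$ as $\omega=(\tau h+\pi,\zeta)$, where $\pi=\sigma(\mathbf e_2-\mathbf e_{k+1})$. One of $\rho^5f_1$ and $\rho^5(\tau-f_1)$ has modulus at least $|\sigma|$, and each entry of $\zeta$ is repeated $R$ times. So for every $q>0$ and every index set $U$,

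$$\|\pi\|_q^q\le\frac2R\|\zeta\|_q^q,\qquad \|\zeta_U\|_q^q\le\frac{\#U}R\|\zeta\|_q^q.\tag{12}$$

If $\#U\le sk$, then

$$\frac{\|h_U\|_2^2}{\|h\|_2^2}\le\frac{(k-1)\beta^2+(s-1)k+1}{(k-1)(\beta^2+\beta)}.$$

As $k\to\infty$, the right side tends to $2\delta/(1+\delta)$, because $\beta\to\delta/(1-\delta)$ and $s-1=\delta^2/(1-\delta^2)$. By Eq. (12), we may choose $k$ and then $R$ so large that

$$\|\omega_U\|_2^2\le\Big(\frac{2\delta}{1+\delta}+\frac\eta4\Big)\|\omega\|_2^2\qquad(\omega\in\mathcal K,\ \#U\le sk).$$

The same constant bounds the squared length of the projection onto $\mathcal K$ of any $sk$-sparse unit vector $z$. Hence

$$1-\delta-\eta/2\le\|Az\|_2^2\le1+\delta+\eta/2.$$

We also require $(k-1)2^\eta>k+1$ and $R>2k+2$. For $0<q\le1-\eta$, $\#U\le k$, and $0\ne\omega\in\mathcal K$, the $q$-triangle inequality and Eq. (12) give

$$\|\omega_{\overline U}\|_q^q-\|\omega_U\|_q^q\ge|\tau\beta|^q\big((k-1)\beta^{1-q}-k-1\big)+\Big(1-\frac{2k+2}R\Big)\|\zeta\|_q^q>0.$$

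Thus $\|x'+\omega\|_q^q>\|x'\|_q^q$ for every $x'$ supported on $U$. This proves (a).

**Step 3: The linear part of the weighted norm.** Let $j\ge0$ and assume that $x^j=z(1,v^j)$. Put $W=W_j$, $w_i=W(x_i^j)$, and $\xi=v-\tau v^{j+1}$. By linearity,

$$\langle w,z(\tau,v)-x\rangle=\theta\tau+\langle w,z(0,\xi)-x\rangle,\qquad \theta:=\langle w,z(1,v^{j+1})-x\rangle.$$

We estimate the term in $\xi$ first. By Taylor's formula, each copy of the first pair in Eq. (9) contributes

$$\rho^5c(\xi)\big[W(\rho^3+\rho^5c(v^j))-W(2\rho^3-\rho^5c(v^j))\big]=|W'(0)|\rho^8c(\xi)+O(\rho^{10})\|\xi\|_1.$$

Each copy of the pair containing $\psi_l$ contributes

$$\rho^4\psi_l(\xi)\big[W(\rho^3+\rho^4\psi_l(v^j))-W(\rho^3-\rho^4\psi_l(v^j))\big]=-2|W'(0)|\rho^8\psi_l(v^j)\psi_l(\xi)+O(\rho^{10})\|\xi\|_1.$$

In a pair containing $f_i$, the two entries change by opposite amounts $O(\rho^5)\|\xi\|_1$, and their weights differ by $O(\rho^5)$. The same holds for entries $2$ and $k+1$. The last form in Eq. (9) contributes $O(\rho^9)\|\xi\|_1$. By Eq. (5), we conclude that

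$$\langle w,z(0,\xi)-x\rangle=\kappa\Lambda_j(\xi)+O(\rho^9)\|\xi\|_1,\qquad \kappa=R|W'(0)|\rho^8.\tag{13}$$

Next we estimate $\theta$. Entries $2,\dots,k+L$ of $z(1,v^{j+1})-x$ sum to zero. Their weights all equal $W(1)$, except for $w_2=W(1+\sigma_j)$ and $w_{k+1}=W(1-\sigma_j)$, where $\sigma_j=\sigma(1,v^j)$. These two entries are $-\beta+O(\rho^5)$ and $1+O(\rho^5)$. So this block contributes $(1+\beta)|W'(1)|\sigma_j+O(\rho^{10})$.

The remaining entries are each $O(\rho^3)$, have weights $1+O(\rho^3)$, and sum to $O(\rho^9)$ by Eq. (11). Therefore

$$\theta=(1+\beta)|W'(1)|\big(f_1(v^j)-\tfrac12\big)\rho^5+O(\rho^6).\tag{14}$$

In particular, $\theta<0$ if $f_1(v^j)=0$, and $\theta>0$ if $f_1(v^j)=1$.

We treat the initial $\ell_1$ problem as the case $j=-1$, with all $w_i=1$. By Eq. (11), we then have $\theta=-\rho^9$, and Eq. (13) holds with $\kappa=R\rho^9$ and no error term.

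In all cases, for small $\rho$,

$$\rho^9\le|\theta|\le2^{-B}\mu,\qquad \mu\le1,\qquad \rho^9\le\kappa\le2^{1-B}\rho^5/K.\tag{15}$$

**Step 4: The minimizer.** We have $\|z\|_w=\langle w,z\rangle+2\sum_iw_i(z_i)_-$, with $w_i\ge2^{-B}$. Among the negative parts we retain those of entry $1$, which is $\mu(1-\tau)$, of entry $k+2$, which is $\tau$, and of the entries $\rho^5f_i(\tau,v)$. Since $x\ge0$, Eqs. (8), (13), and (15) yield, for all $(\tau,v)$,

$$\|z(\tau,v)\|_w-\|x\|_w\ \ge\ H(\tau)+\frac\kappa{2K}\|\xi\|_1,\tag{16}$$

where

$$H(\tau)=\theta\tau+2^{1-B}\big(\mu(\tau-1)_++\tau_-\big).$$

Equality holds in Eq. (16) at $(0,0)$ and at $(1,v^{j+1})$, since both give nonnegative vectors.

Put $\tau^*=1$ if $\theta<0$ and $\tau^*=0$ if $\theta>0$. Let $z^*=z(\tau^*,\tau^*v^{j+1})$. By Eq. (15), $H(\tau)-H(\tau^*)\ge|\theta||\tau-\tau^*|$. Also

$$\|z(\tau,v)-z^*\|_1=O(1)\big(|\tau-\tau^*|+\|\xi\|_1\big).$$

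Hence, for small $\rho$,

$$\|z\|_w-\|z^*\|_w\ge\rho^{10}\|z-z^*\|_1\qquad\text{whenever }Az=Ax.\tag{17}$$

So the minimizer is unique. It is $z(1,v^{j+1})$ if $\theta<0$, and it is $x$ if $\theta>0$.

**Step 5: The iterates.** By induction and Lemma 2.1(ii), $x^j=z(1,v^j)$ for $0\le j\le N$. These vectors are distinct and do not depend on the weights. Moreover

$$\frac{\|x^j-x\|_2^2}{\|x\|_2^2}=\frac\beta{1+\beta}+O(\rho)>\frac14,$$

which proves (b).

If the computation accepts, then $\theta>0$ at $j=N$, and $x^{N+1}=x$. Otherwise $\theta<0$ and $v^{j+1}=v^N$ for all $j\ge N$, so the iteration stays at $x^N$. This proves (c). Finally, $n=k+L+R(2P+2I+3)$, which gives the stated number of columns. ■

## 3 Recovery From Imperfect Data

Suppose now that $y=Ax+e$ with $\|e\|_2\le\nu$. Replace the constraint $Az=y$ by $\|Az-y\|_2\le\nu$, both in the initial problem and in Eq. (2). Let $\tilde x^j$ be any resulting sequence of minimizers. On our systems the effect of the noise does not accumulate, even over exponentially many steps.

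**Theorem 3.1** *For the systems in Theorem 1.3 there are $C=2^{\rm poly}$ and $\nu_0=2^{-\rm poly}$ such that, for $\nu\le\nu_0$ and all $B$-regular weights,*

$$\|\tilde x^j-x^j\|_1\le C\nu.$$

*This holds for $j\le N+1$ if the computation accepts, and for all $j$ otherwise.*

**Proof.** Let $\alpha=\rho^{10}$, $C=2\sqrt n(1+2/\alpha)$, and $\nu_0=2^{-B-1}\alpha/C$. Let $w$ and $\tilde w$ be the weights that produce $x^j$ and $\tilde x^j$. We have $\|\tilde w-w\|_\infty\le\alpha/2$. For $j=0$ this is trivial. For $j>0$ it follows from the induction hypothesis and the bound $|W_{j-1}'|\le2^B$ on $[0,2]$. Hence Eq. (17) holds for $\tilde w$, with $z^*=x^j$ and the constant $\alpha/2$.

Now $\|A(\tilde x^j-x)\|_2\le2\nu$, and the rows of $A$ are orthogonal with lengths at least $1$. So there is $z$ with $Az=Ax$ and $\|z-\tilde x^j\|_1\le2\sqrt n\,\nu$. Since $x^j$ is feasible for the noisy problem,

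$$\frac\alpha2\|z-x^j\|_1\le\|z\|_{\tilde w}-\|x^j\|_{\tilde w}\le\|z\|_{\tilde w}-\|\tilde x^j\|_{\tilde w}\le2\sqrt n\,\nu.$$

The triangle inequality completes the induction. ■

## 4 Numerical Computation

We return to exact data and fix $0\le q<1$ and $\epsilon>0$. The iteration then always terminates. The argument is the classical one for successive linearization (cf. [Mangasarian'97]), and we include it to compare with our lower bound.

**Theorem 4.1** *Let all $W_j$ equal one continuous, strictly decreasing function $W$, and let all minimizers be chosen basic. Then $x^{j+1}=x^j$ for some $j<2^n$.*

**Proof.** Let $F(z)=\sum_i\int_0^{|z_i|}W(t)\,dt$. By concavity and Eq. (2),

$$F(x^{j+1})\le F(x^j)+\sum_iW(|x_i^j|)\big(|x_i^{j+1}|-|x_i^j|\big)\le F(x^j).$$

The first inequality is strict unless $|x_i^{j+1}|=|x_i^j|$ for all $i$. A basic solution is determined by its support. So $F$ decreases strictly until $x^{j+1}=x^j$, and there are at most $2^n$ possible iterates. ■

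Together with Corollary 1.1, this shows that the worst-case number of steps of the Foucart–Lai algorithm is $2^{\Theta(n)}$.

For $q=0$ and rational data, including $\epsilon$, all weights and basic solutions have polynomial bit length. With a fixed deterministic polynomial-time solver that returns basic minimizers, the iteration can be simulated in polynomial space. The problem in Corollary 1.2 is then PSPACE-complete.

Finally, implementations usually stop when $\|x^{j+1}-x^j\|_1$ is small. On our systems the first $N$ steps are each of length at most $2^{\rm poly}\rho^4$, which can be made smaller than any prescribed tolerance. Yet step $N+1$ may move directly to the sparsest solution. By Corollary 1.2, no polynomial-time test can always tell whether continuing will succeed, unless P = PSPACE.
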